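# Symmetric cone formulations of frictional contact over a flat patch

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rolling friction cone is a projection of the cone of forces and moments that a circular contact area can transmit under Coulomb's law. The coordinate removed is the pivoting moment. We ask for which shapes of the area the complete six-dimensional cone can be written exactly with the cones used by primal-dual interior point methods. For a flat compact convex patch with nonempty interior and uniform isotropic friction, we prove three characterizations. The cone is a linear image of a section of a symmetric cone if and only if the patch is semialgebraic. Finitely many Lorentz cones suffice if and only if the patch is a polygon, and exponential and power cones add no further shape. A self-concordant barrier with parameter less than four exists if and only if the patch is a disc. For the disc we give a closed formula, a formulation with one Hermitian matrix of order three, and an optimal barrier. The same matrix represents the rolling friction cone with the least possible Jordan rank.

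## 1 Introduction

A robot foot, a masonry block or a flattened grain touches its support over an area. If the bodies are rigid, only the resultant force and moment of the contact stresses enter the equations of motion. Sampling the area by contact points creates redundant constraints, so it is natural to work with the set of admissible resultants, known in robotics as the wrench cone [4, 7].

Existing models treat special shapes or simplify this cone. Caron, Pham and Nakamura [7] show that on a polygon it suffices to apply forces at the vertices, and they compute the cone of a rectangle with linearized friction. Other works use approximate bounds on the moments [6, 27]. The rolling friction model [2] bounds the tangential force and the rolling moment, and omits the pivoting moment. Acary, Armand, Nguyen and Shpakovych [1] solve the convex relaxation of this model by an interior point method. Since its cone is not symmetric, they express it with two Lorentz cones in order to use the Nesterov–Todd scaling [20]. This suggests our question: once the pivoting moment is restored, which contact areas still allow such a reformulation, and with which cones?

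The general theory of conic representations does not settle this. Scheiderer proved that closed convex hulls of semialgebraic curves are semidefinite representable [22]. The wrench cone of a curved patch is generated by a surface, however, and for surfaces the statement is false in general [23]. Second order cone representations exist for closed convex semialgebraic sets in the plane [24], and for compact ones with Nash-smooth boundary of positive curvature [25]. A base of the wrench cone has dimension five and has flat faces. On the negative side, Fawzi [12], Averkov [3] and Saunderson [21] exclude representations by finding large neighborly families of extreme rays. We adapt their combinatorial argument and apply it to a limit of rescaled slack matrices. To our knowledge, the classification below is new.

The article is organized as follows. Section 2 defines the cone of a flat convex patch with uniform isotropic friction, and Section 3 collects general tools. In Section 4 we prove that a symmetric cone formulation exists exactly for semialgebraic patches, by extending the theorem of [22] to matrix inequalities on a compact plane curve. In Section 5 we prove that a second order cone formulation exists exactly for polygons: one smooth curved arc, however short, rules it out. In Section 6 we show that the optimal barrier parameter is three for a disc and at least four for every other patch, and we return to rolling friction.

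## 2 Mechanical models

Let $D$ be the closed unit disc of $\mathbb R^2$. The following assumption holds throughout.

**Assumption 1.** *The contact area $P\subset\mathbb R^2$, called the patch, is compact and convex with nonempty interior. Friction is isotropic, with the same coefficient $\mu>0$ at every point.*

An admissible force at $x\in P$ has normal component $\rho\ge0$ and tangential component $\mu\rho f$, with $f\in D$. Its rolling moment about the origin is $\rho(x_2,-x_1)$. Its pivoting moment is $\mu\rho\,x^\top t$, where $t=(f_2,-f_1)$. After a fixed invertible linear change of variables, the resultant is therefore $\rho\,g(x,t)$, where
$$g(x,t)=(1,\,t,\,x,\,x^\top t)\in\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R .$$
The resultants of all admissible distributions of forces form the convex cone
$$\mathcal K(P)=\operatorname{cone}\{g(x,t):x\in P,\ t\in D\}. \tag{1}$$
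We write its elements as $r=(r_{\rm N},r_{\rm T},r_{\rm R},r_{\rm S})$. Since $g$ is affine in each argument, a nonconvex area gives the same cone as its convex hull, and the generators can be restricted to $\partial P\times\partial D$.

Deleting $r_{\rm S}$ maps $\mathcal K(P)$ onto the cone over $D\times P$. For $P=D$ this is the normalized rolling friction cone of [1],
$$\mathcal R=\{(r_{\rm N},r_{\rm T},r_{\rm R}):r_{\rm N}\ge\max\{\|r_{\rm T}\|,\|r_{\rm R}\|\}\}.$$
Before normalization, the rolling friction coefficient is the radius of the disc.

The relaxed contact problem of [1] minimizes a convex quadratic function of the reactions over a product of cones. For contact over patches, the factors are of the form (1). We study these factors.

## 3 Basic properties

The cone $\mathcal K(P)$ is proper, that is, closed, pointed and of full dimension. Translating or dilating $P$ changes it by a linear isomorphism. So does rotating $P$, since $t$ can be rotated at the same time.

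For $u\in\mathbb R^6$ we write $u(x,t)=u^\top g(x,t)$. Then $u\in\mathcal K(P)^*$ if and only if this function is nonnegative on $\partial P\times\partial D$, that is,
$$u_{\rm N}+u_{\rm R}^\top x\ \ge\ \|u_{\rm T}+u_{\rm S}x\|\quad\text{for all }x\in\partial P. \tag{2}$$

Conics provide dual vectors. Let $E\supset P$ be the convex region bounded by an ellipse or by one branch of a hyperbola, and let $c\in E$ be a focus. By the focus–directrix property, $E=\{x:\|x-c\|\le\ell(x)\}$ for an affine function $\ell$. Hence
$$u_c(x,t)=\ell(x)-(x-c)^\top t \tag{3}$$
belongs to $\mathcal K(P)^*$. Its zeros in $P\times D$ are the pairs with $x\in P\cap\partial E$ and $t=(x-c)/\|x-c\|$.

A cone $K$ has a *lift* over a closed convex cone $\Omega$ if $K=\pi(\Omega\cap L)$ for a linear map $\pi$ and a linear subspace $L$ [14]. The lift is *semidefinite* if $\Omega$ is a cone of real positive semidefinite matrices. Cones with a semidefinite lift are stable under linear images, linear preimages and finite intersections [5]. They are also stable under duality. Indeed, after passing to the span of a face of $\Omega$, we may assume that $L$ meets $\operatorname{int}\Omega$, and then $K^*=\{u:\pi^\top u\in\Omega+L^\perp\}$.

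The *rank* of a symmetric cone is that of its Jordan algebra [11]. It is two for a Lorentz cone and $n$ for positive semidefinite Hermitian matrices of order $n$, and it is additive over products.

The next two lemmas adapt known arguments. Their proofs and sources are in Appendices A and B.

**Lemma 1.** *Let $K$ be a proper cone with a chain of faces $\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k=K$. Every self-concordant barrier for $K$ has parameter at least $k$, and every symmetric cone over which $K$ has a lift has rank at least $k$.*

Let $\mathcal S_m$ be the class of matrices, with at most countably many rows and columns, that are sums of $m$ entrywise nonnegative matrices of rank at most three.

**Lemma 2.**

(i) *Suppose that a proper cone $K$ has a lift over a product of $m$ closed convex cones of dimension at most three. Then $(u_i^\top r_j)\in\mathcal S_m$ for all countable families $u_i\in K^*$ and $r_j\in K$.*

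(ii) *The class $\mathcal S_m$ is closed under entrywise limits.*

(iii) *The matrix with entries $(b-a)^2(b-c)^2$, whose rows are indexed by pairs $a<c$ of positive integers and whose columns are indexed by positive integers $b$, belongs to no $\mathcal S_m$.*

## 4 Semidefinite formulation of a frictional patch

Condition (2) is a matrix inequality along a curve. We reduce it to polynomial matrix inequalities on intervals. The tool is Hermite's trace form, whose relation to maps with only real fibres is developed in [17]. The case $k=1$ of the next proposition is due to Scheiderer [22], with a different proof.

**Proposition 1.** *Let $\Gamma\subset\mathbb R^2$ be a compact semialgebraic set of dimension one. Consider the affine maps $A$ from $\mathbb R^2$ to the real symmetric matrices of order $k$. Those satisfying $A(x)\succeq0$ for all $x\in\Gamma$ form a cone with a semidefinite lift.*

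*Proof.* After removing finitely many points, $\Gamma$ is a finite union of arcs in the regular loci of irreducible algebraic curves. Lift these arcs to the smooth projective models of the curves and take closures. Thus $\Gamma$ is a finite union of points and of sets $x(J)$ of the following kind. The set $J$ is a compact arc of real points on a smooth, geometrically irreducible, projective real curve $C$, and $x=(x_1,x_2)$ is a pair of real rational functions on $C$. These functions are bounded on $J$, so they have no pole there.

A point imposes one linear matrix inequality, so we consider one arc $J$. By compactness, it suffices to find for each $p_1\in J$ a neighborhood $U$ of $p_1$ in $J$ such that the condition $A\succeq0$ on $x(U)$ defines a cone with a semidefinite lift.

Let $n=2\operatorname{genus}(C)+1$. Choose further distinct points $p_2,\dots,p_n$ in the interior of $J$, and let $\Theta=p_1+\dots+p_n$. By the Riemann–Roch theorem, each real space $L(\Theta-p_i)$ is a proper subspace of $L(\Theta)$. Hence some real rational function has pole divisor exactly $\Theta$. Its reciprocal $\phi$ has degree $n$, with simple zeros at $p_1,\dots,p_n$.

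By the inverse function theorem, for small real $\tau$ the whole complex fibre $\phi^{-1}(\tau)$ consists of real points $p_i(\tau)$ close to the $p_i$. Take $I=[-\delta,\delta]$ if $p_1$ is interior to $J$. If $p_1$ is an endpoint, take the half of this interval on which $p_1(\tau)\in J$. For small $\delta$, the set $U=\phi^{-1}(I)$ is contained in $J$ and is a neighborhood of $p_1$ in $J$.

Choose a real rational function $\chi$ with finite and distinct values at the $p_i$. Put $v=(1,\chi,\dots,\chi^{n-1})^\top$ and
$$H_A(\tau)=\sum_{i=1}^n v(p_i(\tau))\,v(p_i(\tau))^\top\otimes A\big(x(p_i(\tau))\big).$$
For small $\delta$ and $\tau\in I$, the vectors $v(p_i(\tau))$ form an invertible Vandermonde matrix. So $H_A(\tau)$ is congruent to the block diagonal matrix with blocks $A(x(p_i(\tau)))$. Therefore $A\succeq0$ on $x(U)$ if and only if $H_A\succeq0$ on $I$.

The sum of a real rational function over the fibres of $\phi$ is its trace from $\mathbb R(C)$ to $\mathbb R(\phi)$, hence a rational function of $\tau$. The entries of $H_A$ are thus combinations of finitely many fixed rational functions without poles on $I$, with coefficients linear in $A$. Multiply by the square of a common denominator having no zero on $I=[\alpha,\beta]$. Then substitute $\tau=(\alpha+\beta s^2)/(1+s^2)$ and clear the powers of $1+s^2$. We obtain a matrix polynomial $\widetilde H_A(s)$, linear in $A$ and of degree at most some fixed $2d$. It is positive semidefinite on $\mathbb R$ exactly when $H_A$ is so on $I$.

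A real symmetric univariate matrix polynomial of degree at most $2d$ is positive semidefinite on $\mathbb R$ if and only if it equals $B(s)^\top B(s)$ for a rectangular matrix polynomial $B$ of degree at most $d$ [8]. Passing to the Gram matrix of the coefficients of $B$ shows that these polynomials form a linear image of a semidefinite cone. Its preimage under $A\mapsto\widetilde H_A$ is the required cone. □

**Theorem 1.** *Under Assumption 1, $\mathcal K(P)$ has a lift over a symmetric cone if and only if $P$ is semialgebraic. In that case it has a semidefinite lift.*

*Proof.* Symmetric cones are semialgebraic, and
$$P=\{r_{\rm R}:r\in\mathcal K(P),\ r_{\rm N}=1\}. \tag{4}$$
Necessity follows from the Tarski–Seidenberg theorem.

Conversely, put $\ell=u_{\rm N}+u_{\rm R}^\top x$ and $w=u_{\rm T}+u_{\rm S}x$. Condition (2) reads
$$\begin{pmatrix}\ell+w_1&w_2\\ w_2&\ell-w_1\end{pmatrix}\succeq0\quad\text{on }\partial P.$$
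By Proposition 1, $\mathcal K(P)^*$ has a semidefinite lift. So does its dual $\mathcal K(P)$. □

## 5 Second order cone formulation of a frictional patch

Without the pivoting moment, every semialgebraic patch has a second order cone formulation, by [24]. We now show that with this moment only polygons have one.

**Assumption 2 (Curved arc).** *Near some point $x^*$, the boundary of $P$ is of class $C^4$ and has nonzero curvature.*

The first step is to find a circumscribed conic with contact of order exactly four. Let $n(\theta)=(\cos\theta,\sin\theta)$.

**Proposition 2.** *Under Assumptions 1–2, after a similarity of the plane, there is $e\in\mathbb R^2$ with the following properties.*

(i) *The function $u^*(x,t)=1-e^\top x-x^\top t$ is nonnegative on $\partial P\times\partial D$, and vanishes there only at $(x^*,n(0))$.*

(ii) *Near $x^*=x(0)$, the boundary is parametrized by $x(\theta)=n(\theta)/h(\theta)$, where*
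$$h(\theta)=h_0(\theta)+\kappa\theta^4+o(\theta^4),\qquad h_0(\theta)=1+e^\top n(\theta),\qquad h_0(0)>0,\quad\kappa>0.$$

*Proof.* Choose affine coordinates $(\xi,\eta)$ centered at $x^*$ in which the arc is $\eta=\xi^2+\beta\xi^3+\beta'\xi^4+o(\xi^4)$. By convexity, $\eta>0$ on $P\setminus\{x^*\}$. Along the arc,
$$\eta-\xi^2-\beta\xi\eta=(\beta'-\beta^2)\xi^4+o(\xi^4).$$
The quotient of this expression by $\eta^2$ is therefore bounded on $\partial P\setminus\{x^*\}$. For a large $N>0$, the polynomial
$$Q=\eta-\xi^2-\beta\xi\eta+N\eta^2=\big(N+\tfrac{\beta^2}4\big)\eta^2+\eta-\big(\xi+\tfrac\beta2\eta\big)^2$$
satisfies $Q\ge\eta^2$ on $\partial P$. Along the arc, $Q/\xi^4$ has a positive limit.

The curve $Q=0$ is a nondegenerate hyperbola. One of its branches bounds the convex region $E=\{Q\ge0,\ \eta\ge0\}$, which contains $P$, and $P\cap\partial E=\{x^*\}$. Move the focus of this branch to the origin. Rescale so that $E=\{\|x\|\le1-e^\top x\}$, and rotate so that $x^*$ has polar angle zero. Assertion (i) now follows from (3).

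The tangent at $x^*$ does not pass through the focus, so the arc is a polar graph $n(\theta)/h(\theta)$ with $h>0$. The polynomial $Q$ is a positive multiple of $(1-e^\top x)^2-\|x\|^2$, and on the arc
$$1-e^\top x-\|x\|=(h-h_0)/h.$$
Since $\xi/\theta$ has a finite nonzero limit, (ii) follows. □

**Proposition 3.** *Under Assumptions 1–2, $\mathcal K(P)$ has no lift over a finite product of closed convex cones of dimension at most three.*

*Proof.* Suppose that there is such a lift with $m$ factors. We magnify a neighborhood of the zero of $u^*$ until the matrix of Lemma 2(iii) appears.

*Step 1: local expansions.* For $u\in\mathbb R^6$ and small $(\theta,y)$, set
$$[u](\theta,y)=h(\theta)\,u\big(x(\theta),n(\theta+y)\big),\qquad \varrho=|\theta|+|y|^{1/2}.$$
The functions $[u]$ form the space spanned by
$$h,\quad\cos\theta,\quad\sin\theta,\quad\cos y,\quad h\cos(\theta+y),\quad h\sin(\theta+y).$$
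In particular,
$$[u^*]=h-h_0+1-\cos y=\kappa\theta^4+\tfrac12y^2+o(\varrho^4). \tag{5}$$

We claim that there are $u_0,\dots,u_4\in\mathbb R^6$ and $\lambda\in\mathbb R$ such that
$$\begin{gathered}[u_0]=1+O(\varrho^4),\qquad[u_1]=\theta+O(\varrho^3),\qquad[u_2]=\theta^2+O(\varrho^4),\\ [u_3]=y+O(\varrho^3),\qquad[u_4]=\theta y+\lambda\theta^3+O(\varrho^4).\end{gathered} \tag{6}$$
For the first three, take $\cos y$, $\sin\theta$ and $2(\cos y-\cos\theta)$. For the last two, use
$$\begin{aligned}h\sin(\theta+y)&=h_0(\theta)\sin\theta+h_0(0)\,y+O(\varrho^3),\\ -h\cos(\theta+y)&=-h_0(\theta)\cos\theta+h_0(0)\,\theta y+O(\varrho^4).\end{aligned}$$
In each line, the first term on the right is a smooth function of $\theta$ alone. Subtracting a combination of $[u_0],[u_1],[u_2]$ reduces it to a multiple of $\theta^3$ plus $O(\varrho^4)$. Dividing by $h_0(0)$ proves the claim.

*Step 2: passage to the limit.* Consider the polynomials
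$$p(\theta,y)=\kappa\theta^4+\tfrac12y^2+c_4(\theta y+\lambda\theta^3)+c_3y+c_2\theta^2+c_1\theta+c_0. \tag{7}$$
Suppose that $p>0$ on $\mathbb R^2$, and define
$$u_{p,\varepsilon}=u^*+\varepsilon c_4u_4+\varepsilon^2(c_3u_3+c_2u_2)+\varepsilon^3c_1u_1+\varepsilon^4c_0u_0 .$$
By (5) and (6), as $\varepsilon\downarrow0$,
$$\varepsilon^{-4}[u_{p,\varepsilon}](\varepsilon\theta,\varepsilon^2y)\to p(\theta,y)\quad\text{uniformly on compact sets}. \tag{8}$$

Let us check that $u_{p,\varepsilon}\in\mathcal K(P)^*$ for small $\varepsilon$. There are constants $\varrho_0,\gamma,\gamma'>0$, independent of $\varepsilon$, such that
$$[u_{p,\varepsilon}]\ge\gamma\varrho^4-\gamma'(\varepsilon\varrho^3+\varepsilon^2\varrho^2+\varepsilon^3\varrho+\varepsilon^4)\quad\text{for }\varrho\le\varrho_0 .$$
For a large fixed $M$, this is positive when $M\varepsilon\le\varrho\le\varrho_0$. When $\varrho\le M\varepsilon$, positivity follows from (8). On the rest of $\partial P\times\partial D$, the function $u^*$ has a positive lower bound, and $u_{p,\varepsilon}\to u^*$ uniformly.

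Now take countably many positive polynomials $p_i$ of the form (7), and countably many points $(\theta_j,y_j)$. For each $(i,j)$ and small $\varepsilon$, the left side of (8) is the scalar product of
$$\varepsilon^{-4}u_{p_i,\varepsilon}\in\mathcal K(P)^*\quad\text{and}\quad h(\varepsilon\theta_j)\,g\big(x(\varepsilon\theta_j),n(\varepsilon\theta_j+\varepsilon^2y_j)\big)\in\mathcal K(P).$$
Replace either vector by zero when it is undefined or outside its cone. This changes no entrywise limit. By Lemma 2(i)–(ii),
$$\big(p_i(\theta_j,y_j)\big)\in\mathcal S_m. \tag{9}$$
Adding to each $p_i$ a positive constant that tends to zero extends (9) to nonnegative polynomials of the form (7).

*Step 3: contradiction.* For positive integers $a<c$, let $q(\theta)=(a+c)\theta-ac$, so that $\theta^2-q(\theta)=(\theta-a)(\theta-c)$. For $\sigma\in\mathbb R$, put
$$p_{ac}(\theta,y)=\kappa\Big(\theta^2-\frac{\lambda\sigma}{2\kappa}\,q(\theta)\Big)^2+\frac12\big(y-\sigma q(\theta)\big)^2 .$$
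This polynomial is nonnegative and has the form (7), with $c_4=-\sigma(a+c)$. Apply (9) at the points $(b,\sigma b^2)$, where $b$ runs over the positive integers.

If $\lambda\ne0$, choose $\sigma=2\kappa/\lambda$. The entries are then $(\kappa+\sigma^2/2)(b-a)^2(b-c)^2$.

If $\lambda=0$, the entries are $\kappa b^4+\frac{\sigma^2}2(b-a)^2(b-c)^2$. Divide by $\sigma^2/2$, let $\sigma\to\infty$ and use Lemma 2(ii).

Both cases contradict Lemma 2(iii). □

**Theorem 2.** *Under Assumption 1, the following assertions are equivalent.*

(i) *$P$ is a polygon.*

(ii) *$\mathcal K(P)$ has a lift over a finite product of Lorentz cones.*

(iii) *$\mathcal K(P)$ has a lift over a finite product of Lorentz cones, exponential cones and three-dimensional power cones.*

*Proof.* If $P$ has vertices $x_1,\dots,x_k$, then, as in [7],
$$\mathcal K(P)=\sum_{j=1}^k\{(\rho,f,\rho x_j,x_j^\top f):\|f\|\le\rho\}.$$
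Thus (i) implies (ii), which implies (iii).

Assume (iii). Every Lorentz cone has a lift over a product of three-dimensional ones [5], so we may take all the factors of dimension three. By (4), $P$ is definable in the real field with exponentiation. This structure is o-minimal [26]. By $C^4$ cell decomposition [10], $\partial P$ is therefore a finite union of points and $C^4$ arcs, on each of which the curvature vanishes either everywhere or nowhere. Proposition 3 excludes arcs of the second kind. Hence $P$ is a polygon. □

## 6 Circular patch and rolling friction

We identify $\mathbb R^2$ with $\mathbb C$, keeping the notation $z^\top w$ for the real scalar product. For $r\in\mathbb R^6$ and $s\in\mathbb R$, let
$$Y(r,s)=\begin{pmatrix}r_{\rm N}&\overline{r_{\rm T}}&\overline{r_{\rm R}}\\ r_{\rm T}&r_{\rm N}&r_{\rm S}-is\\ r_{\rm R}&r_{\rm S}+is&r_{\rm N}\end{pmatrix},\qquad \Delta_{\rm T}=r_{\rm N}^2-\|r_{\rm T}\|^2,\qquad\Delta_{\rm R}=r_{\rm N}^2-\|r_{\rm R}\|^2 .$$
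The equivalence of (i) and (ii) below reflects the known fact that extreme complex correlation matrices of order three have rank one [9]. We give a direct proof, which also constructs the contact forces.

**Proposition 4.** *For $r\ne0$, the following assertions are equivalent.*

(i) *$r\in\mathcal K(D)$.*

(ii) *$Y(r,s)\succeq0$ for some $s\in\mathbb R$.*

(iii) *$r_{\rm N}>0$, $\Delta_{\rm T}\ge0$, $\Delta_{\rm R}\ge0$ and $(r_{\rm N}r_{\rm S}-r_{\rm T}^\top r_{\rm R})^2\le\Delta_{\rm T}\Delta_{\rm R}$.*

*Proof.* Each assertion implies $r_{\rm N}>0$, so we take $r_{\rm N}=1$.

For $x,t\in\partial D$ and $v=(1,t,x)^\top\in\mathbb C^3$, we have $Y(g(x,t),\operatorname{Im}(x\bar t))=vv^*$. Hence (i) implies (ii).

The Schur complement of the first entry of $Y$ has diagonal entries $\Delta_{\rm T},\Delta_{\rm R}$ and off-diagonal entry $r_{\rm S}+is-r_{\rm R}\overline{r_{\rm T}}$. The real part of this entry is $r_{\rm S}-r_{\rm T}^\top r_{\rm R}$. Hence (ii) implies (iii).

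Assume (iii), and put $a=\sqrt{\Delta_{\rm T}}$ and $b=\sqrt{\Delta_{\rm R}}$. If $ab=0$, then $r=g(r_{\rm R},r_{\rm T})$. Otherwise write $r_{\rm S}-r_{\rm T}^\top r_{\rm R}=ab\cos\psi$. Choose a unit vector $d$ such that, with $d'=e^{i\psi}d$,
$$r_{\rm T}^\top d/a=r_{\rm R}^\top d'/b=:\beta.$$
This is one homogeneous linear equation in $d\in\mathbb R^2$, so it has a solution.

The roots $\tau_\pm$ of $\tau^2+2\beta\tau=1$ have opposite signs. The vectors
$$t_\pm=r_{\rm T}+a\tau_\pm d,\qquad x_\pm=r_{\rm R}+b\tau_\pm d'$$
have norm one. Take positive weights $\rho_\pm$ with sum one and $\rho_+\tau_++\rho_-\tau_-=0$. The quadratic equation gives $\rho_+\tau_+^2+\rho_-\tau_-^2=1$. It follows that $r=\rho_+g(x_+,t_+)+\rho_-g(x_-,t_-)$. □

Thus the admissible pivoting moments form an interval centered at $r_{\rm T}^\top r_{\rm R}/r_{\rm N}$. It shrinks to a point when the sliding limit or the rolling limit is reached.

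We will use the following rule [19, §5.1]. Let $F$ be a $\nu$-self-concordant barrier for a proper cone, and let $\pi$ be a surjective linear map whose kernel meets this cone only at zero. Then the minimum of $F$ over the fibres of $\pi$ is a $\nu$-self-concordant barrier for the image cone.

**Theorem 3.** *Let Assumption 1 hold.*

(i) *If $P$ is a disc, the least parameter of a self-concordant barrier for $\mathcal K(P)$ is three. So is the least rank of a symmetric cone over which $\mathcal K(P)$ has a lift. For $P=D$, an optimal barrier is*
$$F(r)=-\log\big(\Delta_{\rm T}\Delta_{\rm R}-(r_{\rm N}r_{\rm S}-r_{\rm T}^\top r_{\rm R})^2\big)+\log r_{\rm N}. \tag{10}$$

(ii) *If $P$ is not a disc, every such parameter and every such rank is at least four.*

*Proof.* (i) We may take $P=D$. Proposition 4 gives a lift of rank three. The function $-\log\det Y$ is a 3-self-concordant barrier for $\{(r,s):Y(r,s)\succeq0\}$, and
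$$r_{\rm N}\det Y=\Delta_{\rm T}\Delta_{\rm R}-\big|r_{\rm N}(r_{\rm S}+is)-r_{\rm R}\overline{r_{\rm T}}\big|^2.$$
Minimizing over $s$ gives (10).

For $x_1,t_1\in\partial D$, the ray through $g(x_1,t_1)$, the cone generated by $g(D,t_1)$ and $\mathcal K(D)$ form a chain of three nonzero faces. Lemma 1 gives the lower bounds.

(ii) Let $E$ be the ellipse of least area containing $P$. By John's theorem [5], the set $Z=P\cap\partial E$ has at least three points. Let $c$ be a focus of $E$, and put $\hat g(x)=g\big(x,(x-c)/\|x-c\|\big)$. By (3),
$$F_3=\operatorname{cone}\{\hat g(x):x\in Z\}$$
is a proper face of $\mathcal K(P)$. We look for a linear form that is nonnegative on $F_3$ and vanishes at exactly two of these generators.

If $Z\ne\partial E$, let $x_1,x_2$ be the endpoints of a connected component of $\partial E\setminus Z$. All other points of $Z$ lie strictly on one side of the line through $x_1$ and $x_2$. An affine function of $x$ defining this line gives the required form.

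If $Z=\partial E$, then $P=E$. Since $P$ is not a disc, it has a second focus $c'\ne c$. The form $u_{c'}$ of (3) vanishes at $\hat g(x)$ exactly when $x-c$ and $x-c'$ have the same direction. This happens at the two ends $x_1,x_2$ of the major axis and nowhere else.

In both cases $F_2=\operatorname{cone}\{\hat g(x_1),\hat g(x_2)\}$ is a two-dimensional proper face of $F_3$. With $F_1$ an extreme ray of $F_2$, we obtain
$$\{0\}\subsetneq F_1\subsetneq F_2\subsetneq F_3\subsetneq\mathcal K(P),$$
and Lemma 1 applies. □

The value four is attained by every noncircular ellipse. Its cone is a linear image, preserving the first coordinate, of $\operatorname{cone}\{(1,x)\otimes(1,t):x,t\in D\}$. The latter is isomorphic to a section of the real semidefinite cone of order four [15]. So the optimal parameter jumps from three to four as soon as the eccentricity is positive.

**Corollary 1.** *The least rank of a symmetric cone over which $\mathcal R$ has a lift is three.*

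*Proof.* Leave both $r_{\rm S}$ and $s$ free in $Y(r,s)\succeq0$. For the lower bound, apply Lemma 1 to the cones over $\{(t_1,x_1)\}\subset\{t_1\}\times D\subset D\times D$, with $t_1,x_1\in\partial D$. □

The formulation with two Lorentz cones in [1] has rank four. Minimizing (10) over $r_{\rm S}$ gives the barrier $-\log\Delta_{\rm T}-\log\Delta_{\rm R}+\log r_{\rm N}$ for $\mathcal R$, which has the form known for maximum norm cones [16].

## 7 Conclusion

For a flat convex patch with uniform isotropic friction, the shape determines which exact conic formulations exist. Symmetric cones cover precisely the semialgebraic patches, Lorentz cones the polygons, and rank three the discs. For a circular patch, restoring the pivoting moment increases neither the least rank nor the optimal barrier parameter of the rolling model.

These results concern the cone of reactions, and hence the convex contact problem. They do not treat the nonconvex term of the full sliding law, and we have not tested the Hermitian formulation numerically. The size of the lift in Theorem 1 depends on the boundary curve. We do not know whether blocks of a fixed order suffice for all semialgebraic patches.

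## References

[1] V. Acary, P. Armand, H. M. Nguyen, and M. Shpakovych. Second order cone programming for frictional contact mechanics using interior point algorithm. *Optim. Methods Softw.*, 2024.

[2] V. Acary and F. Bourrier. Coulomb friction with rolling resistance as a cone complementarity problem. *Eur. J. Mech. A Solids*, 85:104046, 2021.

[3] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3:128–151, 2019.

[4] D. J. Balkcom and J. C. Trinkle. Computing wrench cones for planar rigid body contact tasks. *Int. J. Robot. Res.*, 21:1053–1066, 2002.

[5] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[6] C. Bouchard, M. Nesme, M. Tournier, B. Wang, F. Faure, and P. G. Kry. 6D frictional contact for rigid bodies. In *Graphics Interface*, 2015.

[7] S. Caron, Q.-C. Pham, and Y. Nakamura. Stability of surface contacts for humanoid robots: closed-form formulae of the contact wrench cone for rectangular support areas. arXiv:1501.04719, 2015.

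[8] M.-D. Choi, T. Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms I. *Math. Z.*, 171:1–26, 1980.

[9] J. P. R. Christensen and J. Vesterstrøm. A note on extreme positive definite matrices. *Math. Ann.*, 244:65–68, 1979.

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[12] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175:109–118, 2019.

[13] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas. Positive semidefinite rank. *Math. Program.*, 153:133–177, 2015.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[15] R. Hildebrand. An LMI description for the cone of Lorentz-positive maps II. *Linear Multilinear Algebra*, 59:719–731, 2011.

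[16] R. Hildebrand. A lower bound on the barrier parameter of barriers for convex cones. *Math. Program.*, 142:311–329, 2013.

[17] M. Kummer and E. Shamovich. Real fibered morphisms and Ulrich sheaves. *J. Algebraic Geom.*, 29:167–198, 2020.

[18] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[20] Yu. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 22:1–42, 1997.

[21] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30:1033–1047, 2020.

[22] C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.*, 2:1–25, 2018.

[23] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

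[24] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.*, 5:114–139, 2021.

[25] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121, 2025.

[26] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

[27] K. I. Wong, L. Yang, Q. Y. Lee, and D. Campolo. Dual-arm box manipulation via online inertial estimation and convex wrench optimization. arXiv:2605.22021, 2026.

## A Proof of Lemma 1

Choose $g_i\in F_i\setminus F_{i-1}$. Since $F_{i-1}$ is a face,
$$z-\beta g_i\notin K\quad\text{for all }z\in F_{i-1}\text{ and }\beta>0. \tag{11}$$

For barriers we use [18, Theorem 4.3.1], which gives the following. Let $r\in\operatorname{int}K$ and $\alpha_i,\beta_i>0$. If $r-\beta_ig_i\notin\operatorname{int}K$ for each $i$, and $r-\sum_{i=1}^k\alpha_ig_i\in K$, then every barrier parameter $\nu$ satisfies $\nu\ge\sum_{i=1}^k\alpha_i/\beta_i$.

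Fix $\delta>0$ and $g_{k+1}\in\operatorname{int}K$, and choose positive $\alpha_1,\dots,\alpha_{k+1}$ successively. For $i\le k$, the point $\sum_{j<i}\alpha_jg_j-\delta\alpha_ig_i$ is at a distance $d_i>0$ from $K$, by (11). We require $\alpha_j\|g_j\|<d_i/(k+1)$ for all $j>i$. Then $r=\sum_{j=1}^{k+1}\alpha_jg_j$ satisfies the hypotheses with $\beta_i=(1+\delta)\alpha_i$. Hence $\nu\ge k/(1+\delta)$, and we let $\delta\downarrow0$.

Now let $K=\pi(\Omega\cap L)$ with $\Omega$ symmetric. Choose $y_i\in\Omega\cap L$ with $\pi y_i=g_i$. Let $G_i$ be the smallest face of $\Omega$ containing $y_1+\dots+y_i$, with $G_0=\{0\}$. If $y_i\in G_{i-1}$, then $y_1+\dots+y_{i-1}-\beta y_i\in\Omega\cap L$ for small $\beta>0$, contrary to (11). So the faces $G_i$ increase strictly. The rank increases strictly along a chain of faces of a symmetric cone (see [21]). Therefore $\Omega$ has rank at least $k$. □

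## B Proof of Lemma 2

(i) Replace the factors $K_l$ by suitable faces, so that $L$ meets the relative interior of their product. The factorization theorem of [14] (see also [21]) gives maps $a_l:K^*\to K_l^*$ and $b_l:K\to K_l$ such that $u^\top r=\sum_{l=1}^m a_l(u)^\top b_l(r)$. Each term defines a nonnegative matrix of rank at most three.

(ii) This is analogous to the lower semicontinuity of the positive semidefinite rank [13]. In a convergent sequence of matrices, each entry of each summand lies between zero and the corresponding entry of the sum. Along a diagonal subsequence, all $m$ summands converge entrywise. Their limits are nonnegative, and their minors of order four vanish.

(iii) Up to scaling, this is the matrix used by Fawzi [12]. The use of Ramsey's theorem follows [3, 21].

Suppose that the matrix is a sum of $m$ nonnegative matrices of rank at most three. Color each triple $a<b<c$ by a summand whose entry in row $(a,c)$ and column $b$ is positive. By Ramsey's theorem, there are seven integers whose triples all have the same color. Relabel them $0,\dots,6$ in increasing order, and restrict the corresponding summand to them. Its row $T_{ac}$ is nonnegative, vanishes at $a$ and $c$, and is positive strictly between them.

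Since $T_{02}(1)>0$, the vectors of the row space that vanish at $1$ form a space $V$ of dimension at most two. This space contains $T_{13},T_{14},T_{15},T_{16}$. These rows are nonzero, and they are pairwise nonproportional because $T_{1c}(c)=0<T_{1c'}(c)$ for $3\le c<c'$. The nonnegative vectors of $V$ therefore form a pointed two-dimensional cone.

For $c=3,4,5$, evaluation at $c$ is nonnegative on this cone, positive at $T_{16}$ and zero at $T_{1c}$. So $T_{13},T_{14},T_{15}$ span three distinct boundary rays. A pointed two-dimensional cone has only two, which is a contradiction. □
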